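# Reweighted Gaps and Sample Complexity for the Non-stationary Stochastic Bandit Problem

Claude

*Autonomous unpublished manuscript*

### Abstract

In a non-stationary stochastic bandit with $K$ arms, successive elimination with random shuffling finds the best arm if this arm leads on average under every elimination schedule. A schedule can weight late rewards $K/2$ times more than early ones. We ask how much of this robustness is needed, and assume only that the best arm leads under nondecreasing weights of ratio at most $R$. For every $R\ge1$, every vector of gaps $\Delta_1\le\dots\le\Delta_{K-1}$ and every small enough failure probability $\delta$, we determine the minimax sample complexity up to universal constants. When only running averages are controlled ($R=1$), it is $\log(1/\delta)\sum_k 1/(\Delta_1\Delta_k)$. In general, its worst-case ratio to the stationary complexity is of order $1+\sqrt K/R$. Identification therefore remains as easy as in the stationary case down to $R\asymp\sqrt K$, although the original algorithm can fail with probability one at $R=K/30$.

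## 1 Introduction

In the multi-armed bandit problem, a player repeatedly chooses one of $K$ arms and observes the reward of that arm only. In best arm identification, she must eventually stop and name the best arm, with failure probability at most $\delta$. The number of plays she needs is the *sample complexity*.

In the **stationary** problem with gaps $\Delta_1\le\dots\le\Delta_{K-1}$, the sample complexity is of order $\log(1/\delta)\sum_k\Delta_k^{-2}$ for small $\delta$. It is attained by SUCCESSIVE ELIMINATION [4, 10].

In the **non-stationary stochastic** problem of Allesiardo, Féraud and Maillard [3], the means may change at every step. Their algorithm SER3 shuffles the set $S_i$ of remaining arms before the $i$-th round-robin, and needs $O(K\Delta^{-2}\log\frac K{\delta\Delta})$ samples. Their gap $\Delta$ is an average of the instantaneous gaps in which the steps of round $i$ have weight $1/|S_i|$, minimized over all elimination schedules. It thus depends on the mechanism of the algorithm as well as on the rewards. Zierahn et al. [14] study the case where all means undergo a common shift.

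**Cumulative gaps** involve no such weights. They were used for regret minimization by Seldin and Slivkins [13] and by Pogodin and Lattimore [12]. Fiez et al. [5] run successive elimination on importance-weighted estimates of the cumulative rewards.

The closest lower bound concerns the **stochastic and adversarial** fixed-budget problem of Abbasi-Yadkori et al. [1]. Up to logarithmic factors, a player who is robust to adversarial rewards faces the complexity $H_{\rm BOB}\asymp\Delta_1^{-1}\max_k k/\Delta_k$ on stationary problems. Their argument hides an advantage in an early period, when many arms are still being sampled. We build on this idea.

**Our contribution.** We replace the minimum over schedules by a minimum over nondecreasing weights of ratio at most $R$. This connects cumulative gaps ($R=1$), the gap of [3] ($R=K/2$) and instantaneous gaps ($R\to\infty$). We prove that, for small $\delta$, the minimax sample complexity is of order

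$$\left(\sum_k\frac1{\Delta_k^2}+\frac{\Gamma}{R\Delta_1}+\frac1{R^2\Delta_1}\sum_k\frac1{\Delta_k}\right)\log\frac1\delta .$$

Here $\Gamma$ is an explicit function of the gaps. It is within a factor $O(\log\log K)$ of $\max_k k/\Delta_k$, and this factor can occur. The upper and lower bounds match for every vector of gaps, with no logarithmic loss. To our knowledge, both the cumulative case and the threshold at $R\asymp\sqrt K$ are new. In particular, the complexity of the cumulative case can exceed $H_{\rm BOB}$ by a factor $\log K$.

Section 2 gives the setting. Section 3 modifies the elimination rule of SER3, which suffices for $R=1$ and for $R\ge\sqrt K$. Section 4 modifies the round-robin as well and gives the matching lower bound. Section 5 works out three examples.

## 2 Setting

**The problem.** There are $K\ge2$ arms, and we put $n=K-1$. The rewards $y_k(t)\in[0,1]$ are independent, with means $\mu_k(t)$ fixed before the game. Relative to an arm $k^*$, let

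$$d_k(t)=\mu_{k^*}(t)-\mu_k(t),\qquad G_k(t)=\sum_{s\le t}d_k(s).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**The notion of gap.** Fix $R\ge1$ and a *profile* $0<\Delta_1\le\dots\le\Delta_n\le1/8$.

**Definition 1.** *Arm $k$ has $R$-gap at least $\Delta$ if, for all $t$ and all weights $1/R\le w_1\le\dots\le w_t\le1$,*

$$\sum_{s\le t}w_s\,(d_k(s)-\Delta)\ge0. \tag{1}$$

**Assumption 1.** *There is an arm $k^*$ such that the other arms, in some order, have $R$-gaps at least $\Delta_1,\dots,\Delta_n$.*

We write $\mathcal C_R$ for the class of problems satisfying Assumption 1.

It suffices to check (1) on the extreme weights, which jump once from $1/R$ to $1$. Writing $D(t)=G_k(t)-\Delta t$, the condition becomes

$$D(t)\ge(1-1/R)\max_{0\le s\le t}D(s)\quad\text{for all }t.$$

In words, the best arm never gives back more than a fraction $1/R$ of its largest surplus.

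The weights $2/|S_i|$ of an elimination schedule are admissible for $R=K/2$. Conversely, the extreme weights for $R=K/2$ describe schedules that drop from $K$ arms to two. The $(K/2)$-gap is therefore the gap of [3], without its burn-in period and its rounding to whole rounds.

**The notion of sample complexity.** An algorithm is *$\delta$-correct* if it returns an arm other than $k^*$ with probability at most $\delta$ on every problem of $\mathcal C_R$. With $\tau$ the number of plays, let

$$T_R^*(\delta)=\inf_{\delta\text{-correct algorithms}}\ \sup_{\mathcal C_R}\ \mathbb E[\tau].$$

The infimum includes algorithms that know the profile.

**Complexity measures.** Let $N(x)=|\{k:\Delta_k\le x\}|$ and

$$H=\sum_k\frac1{\Delta_k^2},\qquad A=\sum_k\frac1{\Delta_k},\qquad M=\max_k\frac k{\Delta_k},\qquad B=\Big(\sum_k\frac k{\Delta_k^2}\Big)^{1/2}.$$

A nonempty interval $I\subseteq\{1,\dots,n\}$ has *mass* $A(I)=\sum_{k\in I}1/\Delta_k$ and *ratio* $r(I)=\Delta_{\min I}/\Delta_{\max I}$. Define

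$$\Gamma=\max\Big\{\min_bA(I_b)\ :\ I_1,\dots,I_p\text{ disjoint intervals},\ \sum_br(I_b)\ge\tfrac12\Big\},$$

$$\mathcal H_R=H+\frac\Gamma{R\Delta_1}+\frac A{R^2\Delta_1}.$$

**Lemma 1.** *We have*

$$\max(1/\Delta_1,\,M/2)\le\Gamma\le A,\qquad \Gamma\lesssim M\log\log(4K),$$

$$B\le A\le\sqrt{KH},\qquad B\lesssim\Gamma\sqrt{\log K}.$$

The proofs of all statements are in Appendix A.

## 3 Best Arm Identification with Reweighted Gaps

### 3.1 A reweighted Successive Elimination algorithm

**The need for reweighting.** Once most arms are eliminated, the empirical means of SER3 react too strongly to recent rewards.

**Proposition 1.** *Let $1\le R\le K/30$ and $\delta\le1/2$. There is a problem with all $R$-gaps at least $1/4$ on which SER3, run with $\epsilon=0$, eliminates $k^*$ with probability one.*

**The elimination mechanism.** We keep one estimator for each $m\in\{2,\dots,K\}$. The $m$-th estimator gives full weight to rounds with at most $m$ arms. It discounts the earlier and noisier rounds, but never by more than a factor $R$. For $v\ge1$, let

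$$\rho_\delta(v)=\sqrt{2v\log\big(4K^2\log_2^2(2v)/\delta\big)}.$$

---

**Algorithm 1** REWEIGHTED SUCCESSIVE ELIMINATION (RSE)

**input:** $\delta\in(0,1/2]$, $R\ge1$. Set $S_1=[K]$ and $t_0=0$.

**For** $i=1,2,\dots$, **while** $|S_i|>1$:

1. Using the past, choose integers $c_{i,k}\ge1$ for $k\in S_i$, with sum $\ell_i\le2|S_i|$. In the first round, take $c_{1,k}=1$.
2. Uniformly shuffle a list containing $c_{i,k}$ copies of each $k\in S_i$, and play it. Let $\bar y_{i,k}$ be the average reward of $k$ in this round, and let $t_i=t_{i-1}+\ell_i$.
3. For $2\le m\le K$ and $k\in S_i$, set $w_i^m=\max\{1/R,\min\{1,m/|S_i|\}\}$ and
$$X_k^m(i)=\sum_{j\le i}w_j^m\ell_j\bar y_{j,k},\qquad V_k^m(i)=\sum_{j\le i}\frac{(w_j^m\ell_j)^2}{c_{j,k}}.$$
4. Obtain $S_{i+1}$ by removing every $k$ such that, for some $m$ and some $k'\in S_i$,
$$X_{k'}^m(i)-X_k^m(i)>\rho_\delta(V_{k'}^m(i))+\rho_\delta(V_k^m(i)).$$

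**output:** the remaining arm (any arm if none remains).

---

Note that $w_i^K=1$, so $X_k^K$ estimates the cumulative reward of arm $k$. The choice $c_{i,k}\equiv1$ is the round-robin of SER3. If moreover $R=1$, RSE is essentially a shuffled version of the algorithm of [5]. Shuffling a non-uniform allocation also appears in [11].

### 3.2 Analysis

Let $L=\log\big(K\log(1/\Delta_1)/\delta\big)$.

**Theorem 1.** *Under Assumption 1, for any choice of the $c_{i,k}$, with probability at least $1-\delta$, RSE returns $k^*$ and*

$$\tau\lesssim L\Big(H+\frac B{R\Delta_1}+\frac A{R^2\Delta_1}\Big).$$

By Lemma 1, this bound is $O(LA/\Delta_1)$ for $R=1$ and $O(LH)$ for $R\ge\sqrt K$. The algorithm does not use the profile.

## 4 The Minimax Sample Complexity

For intermediate values of $R$, it remains to replace $B$ by $\Gamma$.

**Algorithm.** An arm whose deficit grows quickly will soon be eliminated, so it can be sampled less often. Let $\hat Z_k(u)$ be the largest estimated deficit of arm $k$ up to time $u$, with value $0$ for $u<t_1$, and let $Q_i$ be the largest variance term so far:

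$$\hat Z_k(u)=\max_{j\ge1:\,t_j\le u}\ \max_{k'\in S_j}\big(X_{k'}^K(j)-X_k^K(j)\big),\qquad Q_i=\max_{j\le i,\ k\in S_j}V_k^K(j).$$

In round $i\ge2$, with $t=t_{i-1}$, we take

$$z_{i,k}=\frac{\hat Z_k(t)-\hat Z_k(t/2)}t,\qquad \beta_i=c_0\sqrt{\frac{Q_{i-1}}{\log(1/\delta)}},\qquad c_{i,k}=1+\Big\lfloor\frac{|S_i|}{\lambda_i+\beta_iz_{i,k}}\Big\rfloor. \tag{2}$$

Here $c_0\in(0,1]$ is a small universal constant, and $\lambda_i$ is the smallest $\lambda\ge1$ with $\sum_{k\in S_i}(\lambda+\beta_iz_{i,k})^{-1}\le1$. This ensures $\ell_i\le2|S_i|$. The rule is inverse gap weighting [2, 6], applied to the growth of a running maximum. It does not use the profile either.

**Performance analysis.** The two following bounds match.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\log(1/\delta)\ge\log^3(K/\Delta_1)$. Let $\eta=\exp(-\log^{1/3}(1/\delta))$. With probability at least $1-\delta-\eta$, RSE with rule (2) satisfies $\tau\lesssim\mathcal H_R\log(1/\delta)$.*

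**Theorem 3.** *For every profile, every $R\ge1$ and every $\delta\le1/16$, we have $T_R^*(\delta)\gtrsim\mathcal H_R\log(1/\delta)$, even with Bernoulli rewards.*

In the hard problems, the closest competitor of $k^*$ hides in a shrinking random crowd of arms. There it accumulates a deficit that the player cannot certify. It then ties with $k^*$ for a period proportional to this deficit.

**Corollary 1.** *For every profile and every $R\ge1$, if $\log(1/\delta)\ge\log^3(K/\Delta_1)$, then*

$$T_R^*(\delta)\asymp\Big(H+\frac\Gamma{R\Delta_1}+\frac A{R^2\Delta_1}\Big)\log\frac1\delta .$$

**Corollary 2.** *For every profile, $\mathcal H_1\asymp\sum_k1/(\Delta_1\Delta_k)$. For every $K$ and $R$, the supremum of $\mathcal H_R/H$ over all profiles is of order $1+\sqrt K/R$.*

**Remark:** For $R=1$ and for $R\ge\sqrt K$, Theorems 1 and 3 already match when $\delta\le1/16$ and $1/\delta\ge K\log(1/\Delta_1)$.

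## 5 Examples

We compute the complexity on three profiles, for large $K$.

**Problem 1: One close competitor.** Let $\Delta_1=1/(8\sqrt n)$, and let all other gaps be $1/8$. Then $H\asymp M\asymp A\asymp K$, so $\mathcal H_R\asymp K+K^{3/2}/R$. This profile attains the worst case of Corollary 2.

**Problem 2: Evenly spaced gaps.** Let $\Delta_k=k/(8n)$. Then $H\asymp H_{\rm BOB}\asymp K^2$, whereas $\mathcal H_1\asymp K^2\log K$. The advantages hidden at different scales add up.

**Problem 3: An iterated logarithm.** Let $\Delta_1=n^{-3/4}/8$ and $\Delta_k=\max(k,\sqrt n)/(8n)$ for $k\ge2$. Then $H\asymp K^{3/2}$, $M\asymp K$ and $A\asymp K\log K$.

Put $q=\lfloor\sqrt{\log n}\rfloor$. The range $[\sqrt n,n]$ contains on the order of $\log n/\log q$ disjoint intervals $\{j+1,\dots,qj\}$. Each has ratio at least $1/q$ and mass of order $n\log q$. With Lemma 1, this gives $\Gamma\asymp K\log\log K$. For $R=K^{1/8}$ we obtain $\mathcal H_R\asymp K^{13/8}\log\log K$. Hence $\Gamma$ cannot be replaced by $M$ in Corollary 1.

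## 6 Conclusion

The minimum over schedules in the gap of SER3 requires the best arm to survive reweightings of ratio $K/2$. A ratio of order $K$ is necessary for that algorithm. For the identification problem itself, a ratio of order $\sqrt K$ is necessary and sufficient to retain the stationary complexity on all profiles. Below this threshold, Corollary 1 gives the order of the cost for each profile. Our algorithms take $R$ as an input, and our bounds are sharp for small $\delta$. We have not determined the exact order at constant confidence.

## A Technical results

### A.1 Proof of Lemma 1

The single interval $\{1\}$ gives $\Gamma\ge1/\Delta_1$, and $\Gamma\le A$ is clear.

The indices with gaps in $(x/2,x]$, if there are any, form an interval of ratio at least $1/2$. Its mass is at most $\Gamma$, so it has at most $\Gamma x$ elements. Summing over $x=2^{-j}\Delta_k$, $j\ge0$, gives $k\le2\Gamma\Delta_k$. Hence $M\le2\Gamma$.

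An optimal family in the definition of $\Gamma$ has $p\le A/\Gamma\le2A/M$ intervals. One of them, $I$, therefore has ratio at least $M/(4A)$. Let $x\le y$ be its extreme gaps. Since $N(z)\le Mz$,

$$\Gamma\le A(I)\le\frac{N(y)}y+\int_x^y\frac{N(z)}{z^2}\,dz\le M\Big(1+\log\frac{4A}M\Big).$$

As $1/\Delta_k\le M/k$, we have $A\le M(1+\log n)$. This gives $\Gamma\lesssim M\log\log(4K)$.

Finally, $B^2\le MA$ and $M\le A$ give both bounds on $B$. The Cauchy–Schwarz inequality gives $A\le\sqrt{KH}$. □

### A.2 Proof of Proposition 1

After round $i\ge\log(K/\delta)$, SER3 removes the arms whose empirical mean trails the largest one by at least $\epsilon_i=\sqrt{(2/i)\log(4Ki^2/\delta)}$. Let $i_0$ be the first $i$ with $\epsilon_i\le1$. Then $i_0\ge2\log(4K/\delta)>10$ and $\epsilon_{i_0}^2>(i_0-1)/i_0>1/4$.

Take the deterministic rewards $(1,\frac12,0,\dots,0)$, except during the $6i_0$ steps following time $Ki_0$, when they are $(0,1,0,\dots,0)$. Let $k^*=1$. Then $d_k(t)-1/4$ is at least $1/4$ outside this stretch and at least $-5/4$ within it. Since $Ki_0/(4R)\ge30i_0/4$, all $R$-gaps are at least $1/4$.

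SER3 removes nothing before round $i_0$, and removes exactly the arms $3,\dots,K$ in that round. Arm 2 is not removed during the next $3i_0$ rounds, because its total deficit is at most $i_0/2<i\epsilon_i$. If arm 1 reaches round $4i_0$, its empirical mean then trails by $5/8$, whereas

$$\epsilon_{4i_0}^2\le\frac14+\frac{\log16}{2i_0}<\Big(\frac58\Big)^2.$$

So arm 1 is eliminated. □

### A.3 Proof of Theorem 1

We number the suboptimal arms so that arm $k$ has $R$-gap at least $\Delta_k$. The proof first establishes the confidence bounds and correctness. It then bounds the stopping time by the accumulated variance, and the variance by the time spent at each scale.

**Step 1. Confidence bounds.**

Let $\bar X_k^m(i)=\sum_{j\le i}w_j^m\sum_{t_{j-1}<t\le t_j}\mu_k(t)$. For $\eta\in(0,1)$, let $\Omega_\eta$ be the event that

$$|X_k^m(i)-\bar X_k^m(i)|\le\rho_\eta(V_k^m(i))\quad\text{for all } i,\ m\text{ and }k\in S_i.$$

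We show that $P(\Omega_\eta)\ge1-\eta$, by a standard peeling argument (see [8]).

Condition on the past and on the whole reward table of round $i$. Arm $k$ is played at a uniform subset of $c_{i,k}$ steps. By [7, Theorem 4], the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. We apply Hoeffding's lemma first to this sample and then to the table. For all real $\theta$,

$$\mathbb E\Big[\exp\Big(\theta\Big(\ell_i\bar y_{i,k}-\sum_{t_{i-1}<t\le t_i}\mu_k(t)\Big)\Big)\,\Big|\,\text{past}\Big]\le\exp\Big(\frac{\theta^2\ell_i^2}{8c_{i,k}}+\frac{\theta^2\ell_i}8\Big)\le\exp\Big(\frac{\theta^2\ell_i^2}{4c_{i,k}}\Big).$$

Thus $\exp\big(\theta(X_k^m-\bar X_k^m)-\theta^2V_k^m/4\big)$, stopped when $k$ is no longer played, is a supermartingale. By Ville's inequality, the probability that $|X_k^m-\bar X_k^m|\ge a$ in some round with $V_k^m\le2^q$ is at most $2\exp(-a^2/2^q)$.

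Take $a^2=2^q\log(4K^2q^2/\eta)$ and sum over $q\ge1$, $k$ and $m$. The total is at most $\eta$. Since $V_k^m\ge m^2\ge1$, and $a\le\rho_\eta(v)$ for $v\in[2^{q-1},2^q)$, the claim follows.

We work on $\Omega_\delta$ from now on.

**Step 2. Correctness and a first bound.**

The weights $w_i^m$ are nondecreasing in $i$ and lie in $[1/R,1]$. By (1), $\bar X_{k^*}^m\ge\bar X_k^m$, so $k^*$ is never removed. If a suboptimal arm $k$ survives round $i$, then for all $m$,

$$\Delta_k\sum_{j\le i}w_j^m\ell_j\le\bar X_{k^*}^m(i)-\bar X_k^m(i)\le2\rho_\delta(V_{k^*}^m(i))+2\rho_\delta(V_k^m(i)). \tag{3}$$

All variance terms are at most $2Kt_i$. Taking $m=K$ gives

$$t_i\le64K\Delta_1^{-2}\log\big(4K^2\log_2^2(4Kt_i)/\delta\big).$$

Hence the algorithm stops, and

$$\tau\lesssim KL/\Delta_1^2,\qquad\rho_\delta(v)\lesssim\sqrt{Lv}\quad\text{for }1\le v\le2K\tau. \tag{4}$$

**Step 3. The stopping time in terms of the variance.**

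Let $Q$ be the largest value of $V_k^K(i)$ over the run. We have $(w_j^m)^2\le R^{-2}+w_j^m\,m/|S_j|$ and $\ell_j^2/c_{j,k}\le2|S_j|\ell_j$. Writing $W=\sum_{j\le i}w_j^m\ell_j$, both variance terms in (3) are therefore at most $Q/R^2+2mW$. Solving (3) for $W$ gives

$$W\lesssim\frac{Lm}{\Delta_k^2}+\frac{\sqrt{LQ}}{R\Delta_k}. \tag{5}$$

For $q\ge0$, let $x_q=2^q\Delta_1$ and $n_q=|\{k:\Delta_k<2x_q\}|$, and let $n_{-1}=0$. *Phase $q$* consists of the rounds with $n_{q-1}<|S_i|-1\le n_q$. Let $\tau_q$ be its number of steps.

The last round of a nonempty phase $q$ contains a suboptimal arm $k$ with $\Delta_k\ge x_q$, and this arm survived all earlier rounds. Apply (5) to those rounds with $m=n_q+1$. Every round of the phase has weight $1$, and its last round has length at most $2m$. Thus

$$\tau_q\lesssim\frac{Ln_q}{x_q^2}+\frac{\sqrt{LQ}}{Rx_q}.$$

Exchanging the order of summation gives

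$$\sum_q\frac{n_q}{x_q^2}\lesssim H,\qquad\sum_q\frac{n_q}{x_q}\lesssim A,\qquad\sum_q\frac{n_q^2}{x_q^2}\lesssim B^2.$$

In particular,

$$\tau\lesssim LH+\frac{\sqrt{LQ}}{R\Delta_1}. \tag{6}$$

**Step 4. The variance.**

We have

$$Q\le\sum_i2|S_i|\ell_i\le\sum_q4n_q\tau_q\lesssim LB^2+A\sqrt{LQ}/R.$$

Hence $\sqrt{LQ}\lesssim L(B+A/R)$, and (6) concludes the proof. □

### A.4 Proof of Theorem 2

Under the hypothesis, $L\asymp\log(1/\delta)$ and $\log(K/\Delta_1)\le L^{1/3}$. We work on $\Omega_\delta\cap\Omega_\eta$. By (6), it suffices to prove that

$$Q\lesssim L(\Gamma+A/R)^2. \tag{7}$$

Until $c_0$ is chosen at the end, the hidden constants do not depend on it.

**Step 1. A consequence of the definition of $\Gamma$.**

We construct a nondecreasing function $\Lambda\ge0$ such that

$$\sum_{\Lambda(x)<k\le N(x)}\frac1{\Delta_k}\le4\Gamma\quad\text{for all }x>0,\qquad\int_0^\infty\frac{\Lambda(x)}{x^2}\,dx\le\Gamma. \tag{8}$$

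Scan $1,\dots,n$ and close an interval as soon as its mass exceeds $\Gamma$. This produces $I_1,\dots,I_p$ and a possibly empty remainder $I_{p+1}$. Each has mass at most $\Gamma+1/\Delta_1\le2\Gamma$. By the maximality of $\Gamma$, we have $\sum_{b\le p}r(I_b)<1/2$.

If $N(x)\in I_{b+1}$ with $b\ge1$, set $\Lambda(x)=\min I_b-1$. Otherwise set $\Lambda(x)=0$. The sum in (8) involves at most two intervals, which gives the first bound.

If $N(x)\in I_{b+1}$, then $x\ge\Delta_{\max I_b}$. These values of $x$ contribute at most $(\min I_b)/\Delta_{\max I_b}\le M\,r(I_b)$ to the integral. The total is at most $M/2\le\Gamma$.

**Step 2. Arms with large gaps have growing deficits.**

Put $g=4\rho_\delta(Q)$ and $e=2\rho_\eta(Q)$. By (4) and the choice of $\eta$, we have $e\lesssim L^{1/6}\sqrt Q$. Therefore

$$g\lesssim\sqrt{LQ},\qquad e\log(1/\Delta_1)\lesssim\sqrt{LQ}. \tag{9}$$

Fix a round $i\ge2$, and write $t=t_{i-1}$ and $x=g/t$. Let $k\in S_i$ be suboptimal. By (3) with $m=K$, we have $G_k(t_j)\le g$ for all $j<i$, and $\Delta_k\le x$.

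The arm $k^*$ is always active and always has the largest cumulative mean. For $u\le t$, it follows that $\hat Z_k(u)$ is within $e$ of $\max_{j\ge0:\,t_j\le u}G_k(t_j)$.

Let $t_j\le t/2$. Apply (1) with weight $1/R$ up to time $t_j$ and weight $1$ afterwards. This gives $G_k(t)-G_k(t_j)\ge\Delta_kt/2-g/R$. Consequently

$$z_{i,k}+\frac{2e}t\ge\frac{\Delta_k}2-\frac xR. \tag{10}$$

The right side is at least $\Delta_k/4$ when $k>N(4x/R)$.

**Step 3. The normalization $\lambda_i$.**

Call round $i$ *late* if $t_{i-1}\ge KL$ and $\beta_i\ge32\Gamma$. We claim that, in a late round,

$$\lambda_i\le2\big(1+\Lambda(x)+N(4x/R)\big)+2\beta_ie/t. \tag{11}$$

Let $\lambda$ be the right side, and consider $\sum_{k\in S_i}(\lambda+\beta_iz_{i,k})^{-1}$. The arm $k^*$ and the arms $k\le\max\{\Lambda(x),N(4x/R)\}$ contribute at most $1/2$ in total. By (10), every other active arm contributes at most $4/(\beta_i\Delta_k)$. These arms satisfy $k\le N(x)$, so by (8) their total is at most $16\Gamma/\beta_i\le1/2$. This proves (11).

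**Step 4. Summing the variance.**

The rounds that are not late form an initial segment of the run. Each round adds at most $4K^2$ to $V_k^K$, and $\Gamma\ge M/2\ge K$. By the definition of $\beta_i$, this segment contributes $O(L\Gamma^2/c_0^2)$ to each $V_k^K$.

By (2), a late round adds at most $2\ell_i(\lambda_i+\beta_iz_{i,k})$ to $V_k^K$. It also satisfies $t_i\le2t_{i-1}$. All sums below are over late rounds. By monotonicity, (8) and the identity $\int_0^\infty N(x)x^{-2}dx=A$,

$$\sum_i\ell_i\Big[\Lambda\Big(\frac g{t_{i-1}}\Big)+N\Big(\frac{4g}{Rt_{i-1}}\Big)\Big]\le\int_0^\infty\Big[\Lambda\Big(\frac{2g}u\Big)+N\Big(\frac{8g}{Ru}\Big)\Big]du\le2g\Gamma+\frac{8gA}R.$$

Since $t_{i-1}\le g/\Delta_1$ in every round, $\sum_i\ell_i\le2g\Gamma$. By (4), $\sum_i\ell_i/t_{i-1}\lesssim\log(1/\Delta_1)$.

To handle the terms $z_{i,k}$, freeze $\hat Z_k$ at the start of the last round in which $k$ is played. This function is nondecreasing and vanishes near $0$. By the elimination rule, it is at most $g$. Summing over the late rounds in which $k$ is played,

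$$\sum_i\ell_iz_{i,k}\le2\int_0^\infty\frac{\hat Z_k(u)-\hat Z_k(u/4)}u\,du\le2g\log4.$$

We combine these estimates with (9), (11) and $\beta_i\lesssim c_0\sqrt{Q/L}$. For a universal constant $C\ge1$,

$$Q\le C\Big(L\Gamma^2/c_0^2+\sqrt{LQ}\,(\Gamma+A/R)+c_0Q\Big).$$

Taking $c_0=1/(2C)$ gives (7). □

### A.5 Proof of Theorem 3

Put $L_0=\log(1/\delta)/500$. We describe a random problem and bound the information that the player can collect on it. Three choices of its parameters then give the three terms of $\mathcal H_R$.

**Step 1. Hiding an arm in a shrinking crowd.**

We use continuous time. There are $p$ consecutive *blocks* of real lengths $T_1,\dots,T_p$, followed by a *plateau* of length $F\ge0$. Block $b$ has $u_b$ *slots*, where $n\ge u_1\ge\dots\ge u_p\ge u_{p+1}=1$. Slot $j$ has a *rate* $d_{b,j}\in(0,1/4]$. We require the smallest rate of block $b$ to occur at least $u_{b+1}$ times. Let

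$$h_b=\sum_jd_{b,j}^{-2},\qquad\pi_b(j)=d_{b,j}^{-2}/h_b.$$

The vector $u_{b+1}\pi_b$ has entries in $[0,1]$ and sum $u_{b+1}$. It is therefore a convex combination of indicators of sets of size $u_{b+1}$. Drawing such a set and ordering it uniformly gives a random injection $\phi_b:[u_{b+1}]\to[u_b]$ such that each $\phi_b(j)$ has law $\pi_b$. We draw $\phi_1,\dots,\phi_p$ independently before the game.

Call the arms $0,1,\dots,n$. In block $b$, slot $j$ is held by the arm $\phi_1\circ\dots\circ\phi_{b-1}(j)$. The *hidden arm* is $\sigma=\phi_1\circ\dots\circ\phi_p(1)$. Its slot in block $b$ is $J_b=\phi_b(J_{b+1})$, where $J_{p+1}=1$. The $J_b$ are independent with laws $\pi_b$, and $J_b$ is independent of $(\phi_1,\dots,\phi_{b-1})$.

For $k\ge1$, let $f_k(v)$ be the rate of the slot held by arm $k$ at time $v$. Set $f_\sigma=0$ on the plateau, and $f_k=1/4$ in all remaining cases. The Bernoulli problem $\nu$ has means

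$$\mu_0(t)=\frac12,\qquad\mu_k(t)=\frac12-\int_{t-1}^tf_k(v)\,dv.$$

For $w\in[1/R,1]$ and $f\ge0$, we have $w(f-\Delta)\ge f/(2R)-\Delta\mathbf 1\{f<2\Delta\}$. Hence arm $k$ has $R$-gap at least $\Delta$ relative to arm $0$ whenever

$$\int_0^vf_k\ \ge\ 2R\Delta\,\big|\{v'\le v:f_k(v')<2\Delta\}\big|\quad\text{for all }v, \tag{12}$$

where $|\cdot|$ denotes length.

**Step 2. The information bound.**

We claim that

$$P(\nu\in\mathcal C_R)\ge\frac1{12}\ \text{ and }\ \sum_b\frac{T_b}{h_b}\le L_0\quad\Longrightarrow\quad T_R^*(\delta)\ge\frac14\Big(F+\sum_bT_b\Big). \tag{13}$$

We use a change of measure, as in [9]. Let $\nu'$ be obtained from $\nu$ by replacing $\mu_\sigma$ with $1-\mu_\sigma$. If $\nu\in\mathcal C_R$, then $\nu'\in\mathcal C_R$ with best arm $\sigma$. Indeed, arm $0$ inherits the instantaneous gaps of $\sigma$, and the other instantaneous gaps can only increase.

Fix a $\delta$-correct algorithm. Let $k_t$ be the arm it plays at time $t$, with $k_t=0$ after it stops. Put $T=F+\sum_bT_b$. Let $D$ be the Kullback–Leibler divergence between the laws of the first $\lfloor T\rfloor$ steps under $\nu$ and under $\nu'$.

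For $0\le d\le1/4$, we have $\mathrm{kl}(\frac12-d,\frac12+d)\le9d^2$. The chain rule and Jensen's inequality give

$$D\le9\int_0^TP_\nu(k_{\lceil v\rceil}=\sigma)\,f_\sigma(v)^2\,dv.$$

Now average over the injections. For $v$ in block $b$, the rewards observed before step $\lceil v\rceil$ depend on the injections only through $\phi_1,\dots,\phi_{b-1}$. Given these injections and the arm played, $J_b$ still has law $\pi_b$. If this arm holds slot $j$, its conditional contribution is $\pi_b(j)d_{b,j}^2=1/h_b$. If it holds no slot, it contributes nothing, and neither does the plateau.

Hence $\mathbb E[D]\le9L_0$. Some realization $\nu\in\mathcal C_R$ therefore has $D\le108L_0<\frac14\log(1/\delta)$.

Suppose that $P_\nu(\tau\le T)\ge3/4$. The event of returning arm $0$ by time $T$ then has probability at least $1/2$ under $\nu$ and at most $\delta$ under $\nu'$. By the data-processing inequality,

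$$D\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta),$$

a contradiction. Thus $\mathbb E_\nu[\tau]\ge T/4$, which proves (13).

**Step 3. The term $H$.**

Take one block with $n$ slots of rates $2\Delta_j$, of length $T_1=L_0H/4$, and take $F=0$. Then $h_1=H/4$, and (12) holds for arm $k$ with $\Delta=\Delta_k$. By (13), $T_R^*(\delta)\ge L_0H/16$.

**Step 4. The term $A/(R^2\Delta_1)$.**

Let $x_b=2^{1-b}\Delta_n$, and let $p$ be the last index with $x_p\ge\Delta_1$. For $b\le p$, put

$$u_b=N(x_b),\qquad a_b=u_b/x_b,\qquad\alpha_b=a_1+\dots+a_b.$$

Each interval $[\Delta_k,2\Delta_k)$ contains some $x_b$ with $b\le p$, so $\alpha_p\ge A/2$.

Let $\kappa=L_0/(32R\alpha_p)$, $P_b=\kappa\alpha_b^2$ and $P_0=0$. Give all slots of block $b$ the same rate $d_b$, and set

$$d_b=x_b\min\Big\{2,\frac{16Ra_b}{\alpha_b}\Big\},\qquad T_b=\frac{P_b-P_{b-1}}{d_b},\qquad F=\frac{P_p}{4R\Delta_1}.$$

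Since $P_b-P_{b-1}\le2\kappa a_b\alpha_b$,

$$\sum_b\frac{T_b}{h_b}=\sum_b\frac{(P_b-P_{b-1})d_b}{u_b}\le32R\kappa\sum_ba_b=L_0.$$

We now check that $\nu\in\mathcal C_R$. Assign the gap $\Delta_1$ to $\sigma$. To the $u_b-u_{b+1}$ other arms whose last slot is in block $b$, assign the gaps $\Delta_k$ with $u_{b+1}<k\le u_b$. Every arm holding a slot in block $b$ then has an assigned gap $\Delta\le x_b$.

Call block $b$ *slow* if $d_b<2x_b$. A slow block has $T_b\le P_b/(8Rx_b)$. Apart from $\sigma$ on the plateau, an arm's rate is below twice its assigned gap only while it holds a slot in a slow block.

After a fraction $\theta$ of block $b$, an arm holding a slot has accumulated

$$\int f_k=P:=(1-\theta)P_{b-1}+\theta P_b.$$

Since $\sum_{j<b}1/x_j\le1/x_b$, the time it has spent in slow blocks is at most

$$\frac{P_{b-1}+\theta P_b}{8Rx_b}\le\frac P{4Rx_b}.$$

The right side of (12) is therefore at most $P/2$. For $\sigma$, the plateau adds at most $2R\Delta_1F=P_p/2$. So (12) holds for every arm, and (13) gives

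$$T_R^*(\delta)\ge F/4\gtrsim\frac{L_0A}{R^2\Delta_1}.$$

**Step 5. The term $\Gamma/(R\Delta_1)$.**

If $\Gamma\le2/\Delta_1$, this term is at most $2H$ and Step 3 applies. Otherwise, take an optimal family in the definition of $\Gamma$, and delete the index $1$ if it occurs. All masses remain at least $\Gamma/2$, and $\bar r:=\sum_br(I_b)\ge1/2$.

Write $I_b=\{l_b,\dots,l'_b\}$, ordered so that $l'_{b+1}<l_b$. Note that $l_p\ge2$. Block $b$ has $u_b=\lceil l'_b/2\rceil$ slots. Slot $j$ has *label* $\max(l_b,2j-1)\in I_b$, and a slot of label $k$ has rate $2\Delta_k$. Since $u_{b+1}\le\lfloor l_b/2\rfloor$, the first $u_{b+1}$ slots have the smallest rate, as required.

For $k\in I_b$, slot $\lceil k/2\rceil$ has label at most $k$. Each slot arises from at most two values of $k$. Hence

$$\sum_j1/d_{b,j}\ge A(I_b)/4\ge\Gamma/8.$$

Let $\gamma=L_0\Gamma/8$ and $F=\gamma/(4R\Delta_1)$. The hidden arm accumulates the deficit $\xi_b=T_bd_{b,J_b}$ in block $b$. Choose $T_b$ so that

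$$\mathbb E[\xi_b]=\frac{T_b}{h_b}\sum_j\frac1{d_{b,j}}=\frac{\gamma\,r(I_b)}{\bar r}.$$

Then $\sum_bT_b/h_b\le L_0$. The rates of block $b$ differ by a factor of at most $1/r(I_b)$, so $\xi_b\le\mathbb E[\xi_b]/r(I_b)\le2\gamma$. By independence, $\xi=\sum_b\xi_b$ has mean $\gamma$ and second moment at most $3\gamma^2$. The Paley–Zygmund inequality gives $P(\xi\ge\gamma/2)\ge1/12$. On this event, $\sigma$ satisfies (12) with $\Delta=\Delta_1$, because its rate is at least $2\Delta_1$ outside the plateau.

It remains to assign the other gaps. Give $\sigma$ the label $1$. Give each other suboptimal arm the label of its last slot, or $n$ if it never holds one. Such an arm with label $k$ has rate at least $2\Delta_k$ at all times.

For every $k$, at most $k$ arms have label at most $k$:

- This is clear for $k=1$ and $k=n$.
- If $k<n$ lies in $I_b$, such an arm is either one of the $u_{b+1}\le\lfloor k/2\rfloor$ arms selected by $\phi_b$, or holds one of the first $\lceil k/2\rceil$ slots of block $b$.
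- For any other $k$, no arm has label $k$, and the claim follows from the case $k-1$.

The $k$-th smallest label is thus at least $k$, and the corresponding arm can be assigned the gap $\Delta_k$. Hence $P(\nu\in\mathcal C_R)\ge1/12$, and (13) gives $T_R^*(\delta)\gtrsim L_0\Gamma/(R\Delta_1)$.

The largest of the bounds from Steps 3, 4 and 5 proves the theorem. □

### A.6 Proof of Corollaries 1 and 2

The lower bound of Corollary 1 is Theorem 3. For the upper bound, run RSE with rule (2), and return an arbitrary arm if it has not stopped by the deterministic bound of Theorem 1. By that theorem, this algorithm is $\delta$-correct.

By Lemma 1, the cutoff is $O(L\mathcal H_R\sqrt{\log K})$. By Theorem 2, we have $\tau\lesssim L\mathcal H_R$ except with probability $\delta+\eta\le2/K$. Hence $\mathbb E[\tau]\lesssim L\mathcal H_R\asymp\mathcal H_R\log(1/\delta)$.

For Corollary 2, the inequalities $H\le A/\Delta_1$ and $\Gamma\le A$ give $A/\Delta_1\le\mathcal H_1\le3A/\Delta_1$. Moreover, $A\le\sqrt{KH}$ and $1/\Delta_1\le\sqrt H$ give $\mathcal H_R\le(1+2\sqrt K/R)H$. The profile of Problem 1 attains this order for every $K\ge2$. □
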